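\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\en}{\varepsilon_n}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{\bf On sharp misclassification rates for sparse logistic regression and its
fractional posteriors under bounded non-degenerate designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

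\begin{abstract}
We consider classification in a logistic model with $s$ active covariates out of $d$ and
margin exponent $\gamma>0$. Fractional posteriors and penalized likelihood methods are known
to have excess risk at most of order $\en^{(\gamma+1)/(\gamma+2)}$, where $\en=s\log(d)/n$.
We determine how far this can be improved when the covariates and the log-odds are bounded
and the smallest eigenvalue of the design is bounded below. For $d\ge n$, $s\ge2$ and
$\en\le n^{-a}$ with $a>0$ fixed, the minimax excess risk is, up to constants,
$\min\{(s\en)^{(\gamma+1)/2},\,\en^{2(\gamma+1)/(\gamma+4)}\}$. It is attained without
knowledge of $s$, and with only an upper bound on $\gamma$. Fractional posteriors do not
attain the second of these rates. If $d\ge n^2$ and $s\ge\en^{-\gamma/(\gamma+2)}$, their
worst-case excess risk is at least of order $\en^{(\gamma+1)/(\gamma+2)}$, for every fixed
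power $\alpha\in(0,1)$ and every data-independent prior whose mass near one given $1$-sparse
vector is not exponentially small in $n$.
\end{abstract}

\section{Introduction}

Sparse logistic regression is a standard tool for classification when the number $d$ of
covariates exceeds the sample size $n$. Its accuracy depends on the sparsity $s$, and on the
exponent $\gamma$ of the low-noise condition \cite{MT,Tsy}, which limits the probability of
falling near the decision boundary. Put $\en=s\log(d)/n$. Up to the form of the logarithm, the
excess risk bound $\en^{(\gamma+1)/(\gamma+2)}$ was established for penalized maximum
likelihood in \cite{AG}, and for the Lasso and Slope, in the multiclass case as well, in
\cite{AGL}. The lower bounds in these works are for a least favorable design, with no
restriction on its eigenvalues. Related rates for an unknown link are given in \cite{MBR}.

On the Bayesian side, Mai \cite{Mai} obtained a bound of the same form for the fractional
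posterior \cite{BPY,AR} under a scaled Student prior \cite{DT}. That work has two groups of
results. The results on the coefficients use bounded log-odds and the smallest eigenvalue of
the design. The results on classification use the low-noise condition. This leads to two
questions. When all these conditions hold together, how much can the classification bound be
improved? And does the posterior itself achieve the improvement?

One improvement is already known. If the covariates are bounded and the design is
non-degenerate, the Lasso has $\ell_1$ error of order $r_n=s\sqrt{\log(d)/n}$ \cite{vdG,BRT}.
The comparison inequality of \cite{AT} then gives an excess risk of order $r_n^{\gamma+1}$.
This argument is common in sparse contextual bandits. There, \cite{LYN} proves a lower bound
for $\gamma\le1$ that captures the dependence on $d$ and on the horizon, but not on $s$. Thus
the best upper bound that we can extract from earlier work is
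\begin{equation}\label{eq_old}
\bar h_n^{\gamma+1},\qquad\text{where}\quad \bar h_n:=r_n\wedge\en^{1/(\gamma+2)} .
\end{equation}

We answer both questions for covariates in $[-1,1]^d$, under the conditions just listed, when
$d\ge n$, $s\ge 2$ and $\en$ is polynomially small. First, \eqref{eq_old} is not optimal. The
minimax excess risk is of order
\begin{equation}\label{eq_new}
h_n^{\gamma+1},\qquad\text{where}\quad h_n:=r_n\wedge\en^{2/(\gamma+4)} ,
\end{equation}
with no logarithmic gap between the upper and lower bounds. The exponent
$(\gamma+1)/(\gamma+2)$ can therefore be raised to $2(\gamma+1)/(\gamma+4)$, which exceeds one
when $\gamma>2$, and in general no further. Second, if $d\ge n^2$, then \eqref{eq_old} is a
\emph{lower} bound for the fractional posterior with any fixed power $\alpha\in(0,1)$, under
any data-independent prior that satisfies a weak mass condition. For example, take $\gamma=2$,
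$s=\lfloor\sqrt n\rfloor$ and $d=n^2$. Up to logarithms, the posterior of \cite{Mai} then has
worst-case excess risk $n^{-3/8}$, none of these priors does better, and the minimax risk is
$n^{-1/2}$. To our knowledge, both the rate \eqref{eq_new} and this gap are new.

Several of our tools are classical. The upper bound uses Maurey's sampling argument
\cite{Pis}, in the way it is used for margin bounds in \cite{SFBL}. The minimax lower bound
combines a second moment computation from sparse detection \cite{ITV} with a variant of the
fact that random $\pm1$ polytopes contain large cubes \cite{GH,LPRT}. That a prior chosen
independently of the design can miss useful information in the covariates is a theme of
\cite{RR}. Our bound for posteriors comes from a different argument, which shifts a few
columns of the design by an amount too small to locate them.

Section \ref{sc_model} describes the model, the posterior and our classifier.
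Section \ref{sc_minimax} gives the minimax rate, and Section \ref{sc_post} gives the results
on fractional posteriors. Section \ref{sc_disc} concludes. All proofs are in
Appendix \ref{sc_proofs}.

\section{Model and method}\label{sc_model}

\subsection{Notations and definitions}

Let $\sigma(u)=1/(1+e^{-u})$. We observe $n$ i.i.d.\ copies $(X_i,Y_i)$ of
$(X,Y)\in\mathbb R^d\times\{-1,1\}$, where
\[
\P(Y=y\mid X=x)=\sigma(yx^\top\theta_0),
\]
and the law of $X$ is unknown. Put $G=\E XX^\top$, and let $e_1,\dots,e_d$ be the canonical
basis. We write $\eta_\theta(x)=\mathrm{sign}(x^\top\theta)$, with $\mathrm{sign}(0)=1$. The
Bayes classifier is $\eta^*=\eta_{\theta_0}$, and the excess risk of a classifier $\eta$ is
\[
\cE(\eta)=\P(Y\ne\eta(X))-\P(Y\ne\eta^*(X))
=\E\big[|\tanh(X^\top\theta_0/2)|\,\one\{\eta(X)\ne\eta^*(X)\}\big].
\]
If $\eta$ depends on the sample, then $\cE(\eta)$ is computed conditionally on the sample.
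The Kullback--Leibler divergence is denoted by $\cK$.

Fix $\gamma>0$, $a\in(0,1)$, $\kappa\in(0,1/8]$, $C_0\ge3$ and $M\ge1$.

\begin{asm}\label{as_design}
$\|X\|_\infty\le1$ almost surely, and $\lambda_{\min}(G)\ge\kappa$.
\end{asm}
\begin{asm}\label{as_sparse}
$\|\theta_0\|_0\le s$, and $|X^\top\theta_0|\le C_0$ almost surely.
\end{asm}
\begin{asm}\label{as_margin}
$\P(|X^\top\theta_0|\le t)\le Mt^\gamma$ for all $t>0$.
\end{asm}

Let $\cP$ be the set of laws of $(X,Y)$ that satisfy these three assumptions. They correspond
to Assumptions 3.3, 3.2 and 4.1 of \cite{Mai}. We add that the covariates are bounded and that
the eigenvalue bound is uniform. Throughout the paper we assume
\begin{equation}\label{eq_regime}
d\ge n,\qquad s\ge2,\qquad \en=\frac{s\log d}{n}\le n^{-a}.
\end{equation}
Note that $r_n^2=s\en$ and $r_n^2\log d=n\en^2$.

The positive constants $c,C$ may change from line to line. They depend only on
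$\gamma,a,\kappa,C_0,M$, and on the fixed numbers $\bar\gamma,\alpha,B$ where these appear.
The same holds for the meaning of ``$n$ large enough'' and of $o(1)$. In particular, all
statements are uniform in $d$, $s$ and the prior.

\subsection{Prior and fractional posterior}

For a probability measure $\pi$ on $\mathbb R^d$ that does not depend on the data, and for
$\alpha\in(0,1)$, the fractional posterior is
\[
\pi_{n,\alpha}({\rm d}\theta)\propto\prod_{i=1}^n\sigma(Y_iX_i^\top\theta)^\alpha\,\pi({\rm d}\theta).
\]
The main prior in \cite{Mai} is the scaled Student prior
\begin{equation}\label{eq_student}
\pi(\theta)\propto\one\{\|\theta\|_1\le C_1\}\prod_{j=1}^d(\tau^2+\theta_j^2)^{-2},
\qquad \tau=\frac1{n\sqrt d}.
\end{equation}

\subsection{A refitted classifier}\label{sc_method}

For an integer $m\ge1$ and $r>0$, define
\[
\mathcal N_{m,r}=\Big\{\frac rm\sum_{i=1}^m v_i:\ v_i\in\{0,\pm e_1,\dots,\pm e_d\}\Big\}.
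\]
Let $\bar\gamma$ be an upper bound for $\gamma$, and put $A=(\bar\gamma+1)/2$. Take three
disjoint subsamples of size $N=\lfloor n/3\rfloor$.
\begin{enumerate}
\item On the first subsample, let $\hat\theta$ minimize
$-N^{-1}\sum_i\log\sigma(Y_iX_i^\top\theta)+\lambda\|\theta\|_1$ subject to
$\max_i|X_i^\top\theta|\le C_0$, where $\lambda^2=8(A+1)\log(d)/N$. Put
$\hat\eta_0=\eta_{\hat\theta}$.
\item On the second subsample, for each $m=1,\dots,n$, let $\hat\eta_m$ minimize the number of
errors among the classifiers $\eta_{\hat\theta+v}$ with $v\in\mathcal N_{m,r}$ and
$r\in[1/n,n]$ an integer power of two.
\item On the third subsample, let $T_m$ be the number of errors of $\hat\eta_0$ minus that of
$\hat\eta_m$, and let $D_m$ be the number of points where the two disagree. Let $\tilde m$
maximize $T_m$ over $0\le m\le n$. Return $\hat\eta=\hat\eta_{\tilde m}$ if
$T_{\tilde m}>\sqrt{2(A+1)D_{\tilde m}\log d}$, and $\hat\eta=\hat\eta_0$ otherwise.
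\end{enumerate}
The only inputs are $C_0$ and $\bar\gamma$.

\section{Minimax misclassification excess risk}\label{sc_minimax}

We begin with the upper bound.

\begin{thm}\label{thm_upper}
Assume \eqref{eq_regime} and $0<\gamma\le\bar\gamma$. For $n$ large enough, the classifier of
Section \ref{sc_method} satisfies
\[
\sup_{P\in\cP}\E\,\cE(\hat\eta)\le C\min\Big\{r_n^{\gamma+1},\ \en^{\frac{2(\gamma+1)}{\gamma+4}}\Big\}.
\]
\end{thm}

\begin{rmk}
The exponent arises as follows. After the first step, $\theta_0$ is known to lie in an $\ell_1$
ball of radius of order $r_n$. Approximating the log-odds in this ball to accuracy $h$ requires
a net with logarithmic size of order $r_n^2\log(d)/h^2=n\en^2/h^2$. At margin $h$, the data can
select from a net with logarithmic size of order $nh^{\gamma+2}$. These two quantities agree
when $h^{\gamma+4}=\en^2$.
\end{rmk}

The next result shows that this bound cannot be improved.

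\begin{thm}\label{thm_lower}
Assume \eqref{eq_regime} and $\gamma>0$. For $n$ large enough,
\[
\inf_{\tilde\eta}\sup_{P\in\cP}\E\,\cE(\tilde\eta)\ge
c\min\Big\{r_n^{\gamma+1},\ \en^{\frac{2(\gamma+1)}{\gamma+4}}\Big\},
\]
where the infimum is over all classifiers built from the sample, randomized or not.
\end{thm}

\begin{rmk}
The rate has an elbow at $s=(n/\log d)^{\gamma/(2\gamma+4)}$. Below this value, the pilot
classifier $\hat\eta_0$ is already optimal. Above it, the rate depends on $(n,d,s)$ only through
$\en$. In both cases it is polynomially smaller than $\en^{(\gamma+1)/(\gamma+2)}$.
\end{rmk}

\begin{rmk}
The eigenvalue bound is what makes the gain possible, as a standard shattering argument shows
(compare \cite[Theorem 4]{AG}). Split $\{2,\dots,d\}$ into $s-1$ blocks of at least $2^\ell$
coordinates, with $\ell\asymp\log d$. In each block take $\ell$ points, supported on that
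block, on which the coordinates run through all $2^\ell$ sign patterns. One coefficient equal
to $g$ in each block then realizes any labeling of these $K\asymp s\log d$ points, with
$|x^\top\theta|=g$. Give them total mass $g^\gamma$, put the remaining mass on $e_1$, and set
$\theta_1=2$. For $g=c\en^{1/(\gamma+2)}$, the divergence of the sample from its law under
$2e_1$ is at most $ng^{\gamma+2}\le K/16$. The last step in the proof of
Theorem \ref{thm_lower} then gives the lower bound $c\en^{(\gamma+1)/(\gamma+2)}$ for the
class without the eigenvalue bound.
\end{rmk}

\section{Results on the fractional posterior}\label{sc_post}

We now show that the posterior stays at the slower rate \eqref{eq_old}. The prior may depend
on $n,d,s,\gamma$ and $\alpha$.

\begin{thm}\label{thm_post}
Assume \eqref{eq_regime}, $\gamma>0$ and $d\ge n^2$, and fix $\alpha\in(0,1)$. There is a
constant $c_0>0$, depending only on $\alpha$, such that the following holds for $n$ large
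enough. For every prior satisfying
\begin{equation}\label{eq_mass}
\pi(\|\theta-2e_1\|_2\le c_0)\ge e^{-c_0n},
\end{equation}
there exist $P\in\cP$ with $\lambda_{\max}(G)\le2$, and a point $x^\star\in[-1,1]^d$, such that:
\begin{enumerate}
\item[(i)] every classifier with $\eta(x^\star)=-1$ has $\cE(\eta)\ge c\bar h_n^{\gamma+1}$;
\item[(ii)] with probability at least $1/2$, we have
$\pi_{n,\alpha}\big(\theta:\ x^{\star\top}\theta\ge-c\bar h_n\big)\le d^{-cs}$.
\end{enumerate}
In particular, for this $P$,
\[
\E\int\cE(\eta_\theta)\,\pi_{n,\alpha}({\rm d}\theta)\ge
c\min\Big\{r_n^{\gamma+1},\ \en^{\frac{\gamma+1}{\gamma+2}}\Big\}.
\]
The same lower bound holds for the majority vote
$x\mapsto\mathrm{sign}\int\eta_\theta(x)\,\pi_{n,\alpha}({\rm d}\theta)$. It also holds for the
classifier given by the posterior mean, provided that $\pi$ is supported in
$\{\|\theta\|_1\le d^B\}$ for a fixed $B$ and that $s$ exceeds a constant.
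\end{thm}

\begin{rmk}
Condition \eqref{eq_mass} concerns one ball of constant radius, and it allows an exponentially
small mass. It is much weaker than the prior mass conditions used to derive rates in
\cite{BPY,AR,Mai}. It holds for the spike and slab prior of \cite[Theorem 5.1]{Mai} with fixed
slab variance, which gives this ball a mass of order at least $1/d$. Since
$\lambda_{\max}(G)\le2$, the gap between Theorems \ref{thm_upper} and \ref{thm_post} remains if
$\cP$ is restricted to well-conditioned designs.
\end{rmk}

For the prior \eqref{eq_student} we obtain the exact order of the risk.

\begin{cor}\label{cor_student}
Assume \eqref{eq_regime}, $\gamma>0$, $d\ge n^2$ and $s\ge\en^{-\gamma/(\gamma+2)}$. Fix
$\alpha\in(0,1)$ and $B\ge1$, and use the prior \eqref{eq_student} with $d\le C_1\le d^B$. For
$n$ large enough,
\[
\sup_{P\in\cP}\E\int\cE(\eta_\theta)\,\pi_{n,\alpha}({\rm d}\theta)\asymp\en^{\frac{\gamma+1}{\gamma+2}},
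\qquad\text{whereas}\qquad
\inf_{\tilde\eta}\sup_{P\in\cP}\E\,\cE(\tilde\eta)\asymp\en^{\frac{2(\gamma+1)}{\gamma+4}}.
\]
\end{cor}

\begin{rmk}
In the example behind Theorem \ref{thm_post}, $\theta_0$ has $s-1$ small coefficients, and the
label of one point $x^\star$ near the boundary depends on their sum. The bulk of the data
cannot locate these coefficients, so the posterior shrinks their sum to zero. The point
$x^\star$ is observed often enough for its label to be estimated directly. However, the
likelihood of these observations is too weak to undo the shrinkage. The second step of our
classifier corrects the label at a much lower cost, using a few larger coefficients.
\end{rmk}

\section{Discussion and Conclusion}\label{sc_disc}

In the setting of Corollary \ref{cor_student}, the exponent in \cite[Theorem 4.1]{Mai} is exact
for the posterior studied there. It cannot be improved by passing to another prior that
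satisfies \eqref{eq_mass}, or to another fixed power in $(0,1)$. A different classifier gains
the factor $\en^{\gamma(\gamma+1)/((\gamma+2)(\gamma+4))}$, and no classifier gains more.

Some questions remain open. Our second step is an exhaustive search, and we do not know
whether \eqref{eq_new} can be attained in polynomial time above the elbow.
Theorem \ref{thm_post} does not cover $\alpha=1$, the range $n\le d<n^2$, or priors that depend
on the design. We have not proved a matching upper bound for the posterior when
$s<\en^{-\gamma/(\gamma+2)}$. Finally, the designs in Theorem \ref{thm_lower} may have a large
top eigenvalue, so that theorem does not give the minimax rate when $\lambda_{\max}(G)$ is also
required to be bounded.

\appendix
\section{Proofs}\label{sc_proofs}

The lemmas used below are stated and proved in Appendix \ref{sc_lemmas}. We first recall
Maurey's argument. If $\|v\|_1\le r$, let $V\in\mathcal N_{m,r}$ be $r$ times the average of $m$
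i.i.d.\ elements of $\{0,\pm e_1,\dots,\pm e_d\}$ with mean $v/r$. By Hoeffding's inequality,
\begin{equation}\label{eq_maurey}
\P_V\big(|x^\top(V-v)|\ge t\big)\le2e^{-mt^2/(2r^2)}\qquad\text{for all }x\in[-1,1]^d,\ t\ge0.
\end{equation}
Also, $|\mathcal N_{m,r}|\le(2d+1)^m$.

\subsection{Proofs of Section \ref{sc_minimax}}

\begin{proof}[\bf Proof of Theorem \ref{thm_upper}]
We have $h_n\ge\sqrt{\en}\ge n^{-1/2}$, so $d^{-A}\le h_n^{\gamma+1}$. It is therefore enough to
bound $\cE(\hat\eta)$ outside an event of probability $Cd^{-A}$.

\emph{Step 1: the pilot.} Put $\Delta=\hat\theta-\theta_0$, let $S$ be the support of
$\theta_0$, and write $\|v\|_N^2=N^{-1}\sum_i(X_i^\top v)^2$ on the first subsample. By
Hoeffding's inequality, the gradient of the empirical logistic loss at $\theta_0$ has sup-norm
at most $\lambda/2$, with probability at least $1-2d^{-A}$. Both $\theta_0$ and $\hat\theta$ are
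feasible, so the loss of each observation has second derivative at least $\sigma'(C_0)$ between
them. Comparing the criterion at these two points gives
\[
\tfrac12\sigma'(C_0)\|\Delta\|_N^2\le\tfrac32\lambda\|\Delta_S\|_1-\tfrac12\lambda\|\Delta_{S^c}\|_1 .
\]
Hence $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$ and $\|\Delta\|_N^2\le C\lambda\sqrt s\|\Delta\|_2$.
Lemma \ref{lem_iso} now yields
\[
\kappa\|\Delta\|_2^2\le C\lambda\sqrt s\|\Delta\|_2+C\en\log^2(n)\|\Delta\|_2^2 .
\]
Since $\en\log^2n=o(1)$, we get $\|\Delta\|_1\le Cr_n$. So $\hat\eta_0$ can differ from $\eta^*$
only where $|x^\top\theta_0|\le Cr_n$, and Assumption \ref{as_margin} gives
\begin{equation}\label{eq_pilot}
\cE(\hat\eta_0)\le Cr_n^{\gamma+1}.
\end{equation}

\emph{Step 2: refitting.} Suppose that $h_n<r_n$, so that $h_n^{\gamma+4}=\en^2$. Let
$m=\lceil r_n^2/h_n^2\rceil$. Then
\begin{equation}\label{eq_m}
\frac{\log d}n\le\frac{m\log d}n\le\frac{2\en^2}{h_n^2}=2h_n^{\gamma+2},
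\end{equation}
and in particular $m\le n$. Choose a power of two $r\in[1/n,n]$ with
$\|\Delta\|_1\le r\le Cr_n$, and apply \eqref{eq_maurey} to $v=-\Delta$. We obtain
\[
\E_V\,\cE(\eta_{\hat\theta+V})\le\E\big[|X^\top\theta_0|\,e^{-m(X^\top\theta_0)^2/(2r^2)}\big]
\le C(r/\sqrt m)^{\gamma+1}\le Ch_n^{\gamma+1}.
\]
The middle inequality follows from Assumption \ref{as_margin}, by summing over the dyadic values
of $\sqrt m|X^\top\theta_0|/r$. Given the first subsample, $\hat\eta_m$ is an empirical risk
minimizer over at most $d^{Cm}$ classifiers. By Lemma \ref{lem_erm} and \eqref{eq_m},
$\cE(\hat\eta_m)\le Ch_n^{\gamma+1}$.

\emph{Step 3: selection.} Condition on the first two subsamples. If
$\cE(\hat\eta_j)\ge\cE(\hat\eta_0)$, then, given $D_j$, the variable $T_j$ is a sum of $D_j$
independent signs with nonpositive mean. It exceeds $\sqrt{2(A+1)D_j\log d}$ with probability
at most $d^{-A-1}$. A union bound over $j\le n$ shows that $\cE(\hat\eta)\le\cE(\hat\eta_0)$ with
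probability at least $1-d^{-A}$. By \eqref{eq_pilot}, this settles the case $h_n=r_n$.

Now let $h_n<r_n$. Write $E_0=\cE(\hat\eta_0)$, $E_1=\cE(\hat\eta_{\tilde m})$ and
$u=(\log(d)/n)^{(\gamma+1)/(\gamma+2)}$. By \eqref{eq_m}, $u\le Ch_n^{\gamma+1}$.
Lemma \ref{lem_erm}, applied to the $n+1$ candidates, gives
\[
E_1\le Ch_n^{\gamma+1},\qquad T_{\tilde m}/N\ge E_0/2-3E_1/2-Cu .
\]
It remains to treat the case where $\hat\eta_0$ is returned. By Bernstein's inequality, a union
bound over the candidates and \eqref{eq_var},
\[
D_{\tilde m}/N\le C(E_0+E_1)^{\gamma/(\gamma+1)}+C\log(d)/n .
\]
In the case considered, Young's inequality then gives
\[
T_{\tilde m}/N\le\sqrt{2(A+1)D_{\tilde m}\log d}\,/N\le(E_0+E_1)/4+Cu .
\]
Hence $E_0\le7E_1+Cu\le Ch_n^{\gamma+1}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_lower}]
Write $h=h_n$, and set
\[
\delta=\frac a{2(\gamma+4)},\quad k=s-1,\quad\mu^2=\frac{\delta\log d}n,\quad
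m=\Big\lceil\frac{r_n^2}{h^2}\Big\rceil,\quad\ell=\lfloor\delta\log d\rfloor,\quad K=m\ell .
\]
Since $h^2\ge\en$, for large $n$ we have
\begin{equation}\label{eq_K}
\frac{\delta n\en^2}{2h^2}\le K\le\frac{2\delta n\en^2}{h^2}\le n^{1-a}.
\end{equation}

\emph{Step 1: the design.} We have $(3/32)^\ell\ge d^{-3\delta}$ and $6\delta<a$. So
Lemma \ref{lem_cube} applies with $D=d-1$. It gives vectors $u_2,\dots,u_d\in\{\pm1\}^K$ and, for
each $\omega\in\{\pm1\}^K$, a probability vector $\nu_\omega$ on $\{2,\dots,d\}$ such that
\[
\sum_j\nu_\omega(j)u_j=\beta\omega,\qquad\|\nu_\omega\|_\infty\le4d^{3\delta-1}\le1/k .
\]
Here $\beta=1/(2\sqrt m)$ if $m\ge2$, and $\beta=1$ if $m=1$. Put $g=\beta k\mu$. Then
$\sqrt\delta h/6\le g\le\sqrt\delta h$.

Define $x_l=(0,u_{2l},\dots,u_{dl})$ for $l=1,\dots,K$, and $w=(g/2)^\gamma/64$. With probability
$w$, let $X$ be uniform on $\{x_1,\dots,x_K\}$. Otherwise let $X=(1,\xi)$, where $\xi$ is uniform
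on $\{\pm1\}^{d-1}$. Let $P_\theta$ be the logistic law with this design and parameter $\theta$.

\emph{Step 2: the parameters.} Given $\omega$, draw independent indices $J_1,\dots,J_k$, where
$J_i$ is the quantile function of $\nu_\omega$ evaluated at a uniform point of $((i-1)/k,i/k)$.
Then $\sum_i\P(J_i=j)=k\nu_\omega(j)$. Since $\|\nu_\omega\|_\infty\le1/k$, no index occurs more
than twice. Put
\[
\Delta=\mu\sum_{i=1}^ke_{J_i},\qquad\theta=2e_1+\Delta .
\]
We have $\|\theta\|_0\le s$, $\|\Delta\|_\infty\le2\mu$, $\|\Delta\|_2^2\le2\en$ and
$\E\,x_l^\top\theta=g\omega_l$. Consider the event
\begin{equation}\label{eq_good}
|x_l^\top\theta-g\omega_l|\le g/2\qquad\text{for all }l\le K .
\end{equation}
If $m=1$, it holds surely, because $u_{J_i}=\omega$ for all $i$. If $m\ge2$, Hoeffding's
inequality bounds the probability of its complement by $2Ke^{-k/(32m)}$. In that case
$h=\en^{2/(\gamma+4)}$, so $k/m\ge h^2/(4\en)\ge n^{a\gamma/(\gamma+4)}/4$. Thus
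\eqref{eq_good} has probability at least $1/2$ in both cases. We draw $\theta$ conditionally on
\eqref{eq_good}, and let $Q_\omega$ be the resulting mixture of the laws $P_\theta^{\otimes n}$.

\emph{Step 3: the information.} Let $P^\circ=P_{2e_1}$. Take two parameters
$\theta=2e_1+\Delta$ and $\theta'=2e_1+\Delta'$ as above, both satisfying \eqref{eq_good}. With
$\psi(z)=\sigma(2+z)-\sigma(2)$, $Z=(1,\xi)^\top\Delta$ and $Z'=(1,\xi)^\top\Delta'$, we have
\[
\int\frac{{\rm d}P_\theta}{{\rm d}P^\circ}\frac{{\rm d}P_{\theta'}}{{\rm d}P^\circ}\,{\rm d}P^\circ
\le1+wg^2+(1-w)\frac{\E\,\psi(Z)\psi(Z')}{\sigma'(2)} .
\]
Split $\psi$ into its even and odd parts. They satisfy $|\psi_{\rm e}(z)|\le Cz^2$ and
$|\psi_{\rm o}(z)-\sigma'(2)z|\le C|z|^3$. The pair $(Z,Z')$ is symmetric, so the mixed terms have
mean zero. Khintchine's inequality then gives
\[
\E\,\psi(Z)\psi(Z')\le\sigma'(2)^2\Delta^\top\Delta'+C\en^2 .
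\]
Since $\Delta^\top\Delta'\ge0$, it follows that
\[
1+\chi^2\big(Q_\omega,(P^\circ)^{\otimes n}\big)\le
4\exp(nwg^2+Cn\en^2)\;\E\exp(n\Delta^\top\Delta').
\]
Here $\Delta,\Delta'$ are independent \emph{unconditioned} draws, and the factor $4$ accounts for
the conditioning on \eqref{eq_good}. Let $S'$ be the support of $\Delta'$. Then
$\Delta^\top\Delta'\le2\mu^2\sum_i\one\{J_i\in S'\}$. By independence of the $J_i$,
\[
\E\big[\exp(n\Delta^\top\Delta')\mid\Delta'\big]\le\exp\big(e^{2n\mu^2}k\nu_\omega(S')\big)
\le\exp(4s^2d^{5\delta-1}).
\]
Using $\cK\le\log(1+\chi^2)$, we arrive at
\[
\cK\big(Q_\omega,(P^\circ)^{\otimes n}\big)\le\log4+nwg^2+Cn\en^2+4s^2d^{5\delta-1}.
\]
We compare each term with $K$, using \eqref{eq_K}. The first is $o(K)$ because $K\ge\ell$. The
second is at most $\delta nh^{\gamma+2}/64\le K/32$, because $h^{\gamma+4}\le\en^2$. The third is
at most $Ch^2K=o(K)$. For the fourth, we have $s^2\le n^2\en^2\le2nh^2K/\delta$ and
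$nh^2\le n^{1-8\delta}\le d^{1-8\delta}$, so it is $o(K)$ too. The divergence is therefore at
most $K/16$ for large $n$.

\emph{Step 4: conclusion.} Let $\omega$ be uniform. Its mutual information with the sample is
at most $K/16$. Let $q_l=\P(\tilde\eta(x_l)\ne\omega_l)$. The coordinates of $\omega$ are
independent, so the inequalities of Fano and Pinsker give
\[
\sum_{l=1}^K2(1/2-q_l)^2\le\sum_{l=1}^KI(\omega_l;\text{sample})\le K/16 .
\]
Hence $K^{-1}\sum_lq_l\ge1/2-1/\sqrt{32}>0.3$. Now replace each $P_\theta$ by the law
$\widetilde P_\theta\in\cP$ of Lemma \ref{lem_trunc}. This changes each $q_l$ by $o(1)$. By
\eqref{eq_good}, $\eta^*(x_l)=\omega_l$ and $|x_l^\top\theta|\ge g/2$. So the average excess risk
of $\tilde\eta$ is at least $w\tanh(g/4)/4\ge ch^{\gamma+1}$.
\end{proof}

\subsection{Lemmas}\label{sc_lemmas}

The first two lemmas are of a known type; see \cite{RZ} and \cite{Tsy} respectively. We give
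short proofs of the forms that we need.

\begin{lemma}\label{lem_iso}
Let $\|X\|_\infty\le1$ and $d\ge n$. With probability at least $1-d^{-A}$,
\[
v^\top Gv\le96\|v\|_N^2+C\,\frac{\log^2(n)\log d}n\,\|v\|_1^2\qquad\text{for all }v\in\mathbb R^d .
\]
\end{lemma}

\begin{proof}
Let $\P_N$ be the empirical measure. Let $t$ range over the powers of two in $[n^{-1/2},1]$, and
put $m_t=\lceil18t^{-2}\log(2n)\rceil$. By Chernoff's bound, a fixed event $F$ satisfies
$\P(F)\le2\P_N(F)+2u/N$ with probability at least $1-e^{-u}$. So, with probability at least
$1-d^{-A}$, for all $t$ and all $V\in\mathcal N_{m_t,1}$,
\[
\P(|X^\top V|>2t/3)\le2\P_N(|X^\top V|>2t/3)+Cm_t\log(d)/n .
\]
Let $\|v\|_1=1$, and average this inequality over the random $V$ of \eqref{eq_maurey}. For each
$x$, we have $|x^\top(V-v)|\ge t/3$ with probability at most $1/n$. Hence
\[
\P(|X^\top v|>t)\le2\P_N(|X^\top v|>t/3)+Cm_t\log(d)/n .
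\]
Multiply by $4t^2$ and sum over $t$. The claim follows because, for $|z|\le1$,
$z^2\le4/n+4\sum_tt^2\one\{|z|>t\}$ and $\sum_tt^2\one\{|z|>t/3\}\le12z^2$.
\end{proof}

\begin{lemma}\label{lem_erm}
Under Assumption \ref{as_margin}, every classifier satisfies
\begin{equation}\label{eq_var}
\P(\eta(X)\ne\eta^*(X))\le C\,\cE(\eta)^{\gamma/(\gamma+1)} .
\end{equation}
Let $\mathcal F$ be a finite set of classifiers, and let $\cE_N(\eta)$ be the empirical error of
$\eta$ minus that of $\eta^*$ on $N$ observations. Put
$u=(\log(d|\mathcal F|)/N)^{(\gamma+1)/(\gamma+2)}$. With probability at least $1-2d^{-A}$,
\[
|\cE_N(\eta)-\cE(\eta)|\le\cE(\eta)/2+Cu\qquad\text{for all }\eta\in\mathcal F .
\]
On this event, an empirical risk minimizer has excess risk at most $3\min_{\mathcal F}\cE+Cu$.
\end{lemma}

\begin{proof}
For $t\in(0,1]$, the left side of \eqref{eq_var} is at most $Mt^\gamma+\cE(\eta)/\tanh(t/2)$.
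Take $t=\cE(\eta)^{1/(\gamma+1)}$, or let $t\to0$ if $\cE(\eta)=0$. This proves \eqref{eq_var},
which also bounds the variance of each summand of $\cE_N(\eta)$. The second claim is trivial if
$u>1$. Otherwise it follows from Bernstein's inequality, a union bound and Young's inequality.
The last claim is immediate from the second.
\end{proof}

The next lemma represents every vertex of a cube as an average of given sign vectors, with
weights that are widely spread. The spread is what hides the support in
Theorem \ref{thm_lower}.

\begin{lemma}\label{lem_cube}
Let $K=m\ell$, $p=(3/32)^\ell$ and $D\ge C'K/p^2$, where $C'$ is a suitable absolute constant.
There are $u_1,\dots,u_D\in\{\pm1\}^K$ with the following property. For every
$\omega\in\{\pm1\}^K$, some probability vector $\nu$ with $\|\nu\|_\infty\le2/(pD)$ satisfies
$\sum_j\nu(j)u_j=\omega/(2\sqrt m)$. If $m=1$, one can instead take $\nu$, with the same bound,
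supported on $\{j:u_j=\omega\}$.
\end{lemma}

\begin{proof}
Let $\xi$ be uniform on $\{\pm1\}^K$, and let $v\in\mathbb R^K$. Split the coordinates into $\ell$
blocks $I$ of size $m$. By the Paley--Zygmund inequality and symmetry, each block satisfies
\[
\xi_I^\top v_I\ge\|v_I\|_2/2\ge\|v_I\|_1/(2\sqrt m)
\]
with probability at least $3/32$. So the halfspace $H_v=\{z:z^\top v\ge\|v\|_1/(2\sqrt m)\}$ has
probability at least $p$.

Halfspaces have VC dimension $K+1$. For $D$ independent copies of $\xi$, the expected supremum
over halfspaces of the difference between frequency and probability is therefore at most an
absolute constant times $\sqrt{(K+1)/D}$ \cite[Section 8.3]{Ver}. This is at most $p/2$. Fix
$u_1,\dots,u_D$ such that every halfspace of probability at least $p$ contains at least $pD/2$
of them, counted with multiplicity.

Let $\mathcal C$ be the set of averages $\sum_j\nu(j)u_j$ over probability vectors with
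$\|\nu\|_\infty\le2/(pD)$. This set is convex and compact. Taking $\nu$ uniform on
$\{j:u_j\in H_v\}$ shows that $\max_{z\in\mathcal C}z^\top v\ge\|v\|_1/(2\sqrt m)$ for every $v$.
By the separation theorem, $\mathcal C$ contains the cube $[-1,1]^K/(2\sqrt m)$. If $m=1$, use the
halfspace $\{z:z^\top\omega\ge K\}$ instead, which has probability $2^{-\ell}\ge p$.
\end{proof}

In both lower bounds, we call \emph{bulk} the law of $(1,\xi)$, where $\xi$ has $d-1$
i.i.d.\ symmetric coordinates in $[-1,1]$ with variance at least $1/4$. Under this law, for every
$v\in\mathbb R^d$,
\begin{equation}\label{eq_moments}
\|v\|_2^2/4\le\E(X^\top v)^2\le\|v\|_2^2,\qquad\E(X^\top v)^4\le3\|v\|_2^4 .
\end{equation}

\begin{lemma}\label{lem_trunc}
Let $\theta=2e_1+\Delta$, with $\Delta_1=0$, $\|\theta\|_0\le s$ and $\|\Delta\|_2^2\le2\en$. Let
$Q$ be a law on $[-1,1]^d$ under which $t_0\le|X^\top\theta|\le1$ almost surely, and let
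$0<w\le t_0^\gamma\wedge(1/4)$. Let $P_\theta$ be the logistic law whose design is the mixture of
the bulk and $Q$ with weights $1-w$ and $w$. Define $\widetilde P_\theta$ in the same way, with the
bulk conditioned on $|X^\top\Delta|\le1$. Then, for large $n$, $\widetilde P_\theta\in\cP$, and
its matrix $G$ satisfies $\lambda_{\max}(G)\le1+o(1)+w\,\E_Q\|X\|_2^2$. Moreover, the total
variation distance between $P_\theta^{\otimes n}$ and $\widetilde P_\theta^{\otimes n}$ is $o(1)$.
\end{lemma}

\begin{proof}
The discarded event has probability $q\le2e^{-1/(4\en)}=o(1/n)$, which gives the last claim. By
\eqref{eq_moments} and the Cauchy--Schwarz inequality,
\[
\lambda_{\min}(G)\ge(1-w)(1/4-\sqrt{3q})\ge1/8,\qquad
\lambda_{\max}(G)\le(1-q)^{-1}+w\,\E_Q\|X\|_2^2 .
\]
On the conditioned bulk, $X^\top\theta\in[1,3]$, so Assumption \ref{as_sparse} holds. Finally,
$\P(|X^\top\theta|\le t)$ is zero for $t<t_0$, and is at most $w\le t^\gamma$ for $t_0\le t<1$.
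This gives Assumption \ref{as_margin}.
\end{proof}

\subsection{Proofs of Section \ref{sc_post}}

\begin{proof}[\bf Proof of Theorem \ref{thm_post}]
We use two small constants. The first, $\delta\in(0,1)$, is chosen in Step 3 and depends only
on $a$. The second, $c_1\le\sqrt\delta/8$, is chosen after $\delta$. Set
\[
k=s-1,\quad\mu^2=\frac{\delta\log d}n,\quad\Lambda=nk\mu^2,\quad g=c_1\bar h_n,\quad w=g^\gamma .
\]
Then $\delta n\en/2\le\Lambda\le n\en$. Also $4g\le k\mu$, and
$nwg^2\le c_1^2n\en\le2c_1^2\Lambda/\delta$.

\emph{Step 1: the distributions.} Take disjoint sets $I_1,\dots,I_k\subset\{2,\dots,d\}$, each of
size $b=\lfloor(d-1)/k\rfloor$. Draw $J_i$ uniformly from $I_i$, independently for each $i$. Put
$S=\{J_1,\dots,J_k\}$ and
\[
\theta_S=2e_1+\mu\sum_{j\in S}e_j,\qquad
x_S=-ge_1+\frac{4g}{k\mu}\sum_{j\in S}e_j,\qquad
U(\theta)=\frac1{k\mu}\sum_{j\in S}\theta_j .
\]
Thus $x_S\in[-1,1]^d$, $x_S^\top\theta=g(4U(\theta)-\theta_1)$ and $x_S^\top\theta_S=2g$.

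The true parameter is $\theta_S$. With probability $w$ we set $X=x_S$. Otherwise $X$ is drawn
from the bulk whose coordinates $\xi_j$ have density
\[
f(z)\propto\big(\mu+\mathrm{dist}(z,\mathbb Z)\big)^q\quad\text{on }[-1,1],\qquad q=\lceil4/a\rceil .
\]
We extend $f$ periodically to $\mathbb R$. The law of $|\xi_j|$ is symmetric about $1/2$, so the
variance of $\xi_j$ is at least $1/4$. For $|t|\le\mu$, we have
$|f(z-t)/f(z)-1|\le q2^{q-1}\mu/(\mu+\mathrm{dist}(z,\mathbb Z))$. Hence, with $C_q$ depending
only on $q$,
\begin{equation}\label{eq_f}
\int_{-1}^1\Big(\frac{f(z-t)}{f(z)}-1\Big)^2f(z)\,{\rm d}z\le C_q\mu^2,\qquad
\P(|\xi_j|\ge1-\mu)\le C_q\mu^{q+1}.
\end{equation}

For small $c_1$, we have $w\|x_S\|_2^2=wg^2(1+16/(k\mu^2))\le c_1^2(1+32/\delta)\le1/2$. So
Lemma \ref{lem_trunc} turns each of these laws into an element of $\cP$ with
$\lambda_{\max}(G)\le2$, at a cost of $o(1)$ in total variation for the sample. Misclassifying
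$x_S$ costs at least $w\tanh g\ge c\bar h_n^{\gamma+1}$, which is (i) with $x^\star=x_S$. It
remains to show that, for the untruncated laws and a random $S$,
\begin{equation}\label{eq_goal}
\pi_{n,\alpha}(x_S^\top\theta\ge-g/2)\le d^{-cs}\qquad\text{with probability at least }3/4-o(1).
\end{equation}
Some fixed $S$ then satisfies (ii).

Let $\cD$ be the set of bulk observations, and let $n_0$ be their number. We have $n_0\ge n/2$ with
probability $1-o(1)$. In Steps 2--4 we condition on such a value of $n_0$. Let $L$ be the
likelihood of $\cD$, and let $\Pi\propto L^\alpha\pi$ be the posterior based on $\cD$ alone.

\emph{Step 2: localization.} Define $\cB=\{\theta:\|\theta-2e_1\|_2\le1\}$ and
\[
\cG=\big\{\theta\in\cB:\ |X_i^\top\theta|\le5\text{ for at least half of the observations in }\cD\big\}.
\]
We claim that there is $c_2=c_2(\alpha)\in(0,1/16]$ such that, for every $\theta$ and $S$,
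\begin{equation}\label{eq_num}
\E\big[\one\{\theta\notin\cG\}\,(L(\theta)/L(\theta_S))^\alpha\big]\le e^{-c_2n}.
\end{equation}
First let $\theta\in\cB$. Chebyshev's inequality gives $\P(|X^\top\theta|>5)\le1/4$, so
$\P(\theta\notin\cG)\le e^{-n_0/8}$. This event depends only on the covariates. Given the
covariates, $(L(\theta)/L(\theta_S))^\alpha$ has mean at most one, and \eqref{eq_num} follows.

Now let $\theta\notin\cB$, so that $\|\theta-\theta_S\|_2\ge1/2$. By \eqref{eq_moments} and the
Paley--Zygmund inequality, $|X^\top(\theta-\theta_S)|\ge1/8$ with probability at least $1/100$.
Also, $|X^\top\theta_S|\le3$ with probability $1-o(1)$. When both events hold, the two
conditional laws of $Y$ differ by an absolute constant in total variation. The $\alpha$-affinity
of one observation is therefore at most $1-c(\alpha)$ for some $c(\alpha)>0$, and \eqref{eq_num}
follows again.

Take $c_0=c_2/8$, and let $\pi_0$ be $\pi$ conditioned on the ball in \eqref{eq_mass}. On this
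ball, $\|\theta-\theta_S\|_2\le2c_0$ for large $n$. The function $\log\sigma$ is $1$-Lipschitz,
so Jensen's inequality gives
\[
\int\Big(\frac{L(\theta)}{L(\theta_S)}\Big)^\alpha\pi({\rm d}\theta)\ge
\exp\Big(-c_0n-\sum_{i\in\cD}\int|X_i^\top(\theta-\theta_S)|\,\pi_0({\rm d}\theta)\Big).
\]
Given $S$, the summands are i.i.d.\ with second moment at most $4c_0^2$. By Chebyshev's
inequality, the right side is at least $e^{-4c_0n}$ with probability $1-o(1)$. Together with
\eqref{eq_num} and Markov's inequality, this gives
\begin{equation}\label{eq_loc}
\Pi(\cG^c)\le e^{-c_2n/4}\qquad\text{with probability }1-o(1).
\end{equation}

\emph{Step 3: the support cannot be located, even after a shift.} For $t\in\{0,\mu\}$, let
$\cD^t$ be obtained from $\cD$ as follows. For every $j\in S$ and every observation $i$, replace
$X_{ij}$ by $X_{ij}+tY_i$, reduced modulo $2$ to $[-1,1)$. Let $\Pi^t$ be the fractional
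posterior computed from $\cD^t$, with the prior restricted to $\cB$. It depends on $S$ only
through $\cD^t$. Let $\vartheta$ be a draw from $\Pi^t$.

Fix $i\le k$, and condition on the indices other than $J_i$. For $j\in I_i$, let $Q_j$ be the law
of $\cD^t$ when $J_i=j$. Let $Q_0$ be its law when the $i$th index is removed both from the true
parameter and from the shift. For one observation $(x,y)$, the likelihood ratio of $Q_j$ to
$Q_0$ is a product of two factors. The first is $f(x_j-ty)/f(x_j)$. The second is a ratio of two
values of $\sigma$ whose arguments differ by at most $\mu$, so it lies in $[e^{-\mu},e^\mu]$.

Under $Q_0$, $x_j$ has density $f$ and is independent of $y$. By \eqref{eq_f}, the likelihood
ratio of one observation differs from $1$ by at most $C_q'\mu^2$ in mean square, where $C_q'$
depends only on $q$. Its mean is $1$, so
\[
\E_{Q_0}({\rm d}Q_j/{\rm d}Q_0)^2\le(1+C_q'\mu^2)^n\le d^{C_q'\delta}.
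\]
Choose $\delta$ so that $C_q'\delta\le a/4$. Since $\sum_{j\in I_i}\vartheta_j^2\le1$, two
applications of the Cauchy--Schwarz inequality give
\[
\E|\vartheta_{J_i}|=\frac1b\sum_{j\in I_i}\E_{Q_j}|\vartheta_j|
\le\frac{d^{a/8}}b\sum_{j\in I_i}(\E_{Q_0}\vartheta_j^2)^{1/2}\le\frac{d^{a/8}}{\sqrt b}.
\]
As $d\ge n^2$ and $s\le n^{1-a}$, we have $b\mu^2\ge\delta d/(2sn)\ge\delta d^{a/2}/2$. Therefore
$\E|U(\vartheta)|\le d^{a/8}/(\mu\sqrt b)=o(1)$. Put $c_3=\sigma(-6)/32$ and
$\cA=\{\theta\in\cB:|U(\theta)|\le c_3/2\}$. By Markov's inequality and \eqref{eq_loc}, with
probability $1-o(1)$,
\begin{equation}\label{eq_A}
\Pi^\mu(\cA)\ge1/2\qquad\text{and}\qquad\Pi(\cA)=\Pi^0(\cA)\,\Pi(\cB)\ge1/4 .
\end{equation}

\emph{Step 4: an exponential bound.} By \eqref{eq_f}, the probability that some shifted entry has
to be reduced modulo $2$ is at most $C_qnk\mu^{q+1}\le C_qn\mu^{q-1}=o(1)$. Outside this event,
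the shift adds $k\mu^2U(\theta)$ to each $z_i=Y_iX_i^\top\theta$. On $\cB$, the measure $\Pi^\mu$ is
then proportional to $e^{\alpha T}\Pi$, where
\[
T(\theta)=\sum_{i\in\cD}\big[\log\sigma(z_i+k\mu^2U(\theta))-\log\sigma(z_i)\big].
\]
On $\cA$, the Lipschitz property gives $T\le c_3\Lambda/2$. On
$\mathcal H=\cG\cap\{U\ge1/8\}$, every summand is nonnegative. At least $n/4$ of them have
$z_i\le5$, and each of these is at least $\sigma(-6)k\mu^2/8$. So $T\ge c_3\Lambda$ on
$\mathcal H$. With \eqref{eq_A}, we obtain, with probability $1-o(1)$,
\begin{equation}\label{eq_tilt}
\frac{\Pi(\mathcal H)}{\Pi(\cA)}\le e^{-\alpha c_3\Lambda/2}\,\frac{\Pi^\mu(\mathcal H)}{\Pi^\mu(\cA)}
\le2e^{-\alpha c_3\Lambda/2}.
\end{equation}

\emph{Step 5: the observations at $x_S$.} There are $n_1=n-n_0$ of them. Let $W$ be the sum of
their labels, and read $W^2/n_1$ as $0$ if $n_1=0$. The full posterior is proportional to
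$e^{\alpha\phi(x_S^\top\theta)}\,\Pi({\rm d}\theta)$, where
\[
\phi(z)=Wz/2-n_1\log\cosh(z/2).
\]
The supremum of $\phi$ is $n_1$ times the divergence of the empirical law of these labels from
the uniform law. Since $\cK\le\chi^2$, we have $\phi\le W^2/n_1$. For $\theta\in\cA$, we have
$|x_S^\top\theta|\le4g$, and so
\[
\phi(x_S^\top\theta)\ge-2g|W|-2n_1g^2\ge-W^2/n_1-3n_1g^2 .
\]
Put $\Omega=2W^2/n_1+3n_1g^2$. Each of these labels has mean $\tanh g\le g$, so
\[
\E\,\Omega\le2+5nwg^2\le2+10c_1^2\Lambda/\delta .
\]
We have $\Lambda\ge\delta\log d\to\infty$. For $c_1$ small enough, the last bound is thus at most
$c_3\Lambda/16$, and $\Omega\le c_3\Lambda/4$ with probability at least $3/4$.

If $\theta\in\cG$ and $x_S^\top\theta\ge-g/2$, then $4U(\theta)\ge\theta_1-1/2\ge1/2$, so
$\theta\in\mathcal H$. Combining \eqref{eq_loc}, \eqref{eq_A} and \eqref{eq_tilt}, we find that
with probability at least $3/4-o(1)$,
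\[
\pi_{n,\alpha}(x_S^\top\theta\ge-g/2)\le e^{\alpha\Omega}\,\frac{\Pi(\cG^c)+\Pi(\mathcal H)}{\Pi(\cA)}
\le e^{\alpha c_3\Lambda/4}\big(4e^{-c_2n/4}+2e^{-\alpha c_3\Lambda/2}\big).
\]
Since $\Lambda=o(n)$ and $\Lambda\ge\delta s\log(d)/2$, this proves \eqref{eq_goal}.

The bounds for the posterior average and for the majority vote follow at once from (i) and
(ii). For the posterior mean, on the event in (ii),
\[
\int x^{\star\top}\theta\;\pi_{n,\alpha}({\rm d}\theta)\le-c\bar h_n/2+d^{B-cs}.
\]
For large $n$ this is negative when $s\ge(B+1)/c$, because $\bar h_n\ge n^{-1/2}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_student}]
The condition on $s$ means that $r_n\ge\en^{1/(\gamma+2)}$. So the minimax rate follows from
Theorems \ref{thm_upper} and \ref{thm_lower}.

For $P\in\cP$ and large $n$, we have $\|\theta_0\|_1\le C_0\sqrt{s/\kappa}\le C_1-2d\tau$. Let
$\rho(\theta)\propto\pi(\theta-\theta_0)\one\{\|\theta-\theta_0\|_1\le2d\tau\}$. By
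\cite[Lemmas A.1 and A.2]{Mai}, which come from \cite{DT},
\[
\int\|\theta-\theta_0\|_2^2\,\rho({\rm d}\theta)\le4d\tau^2=4/n^2,\qquad\cK(\rho,\pi)\le Cs\log d .
\]
Apply this first with $\theta_0=2e_1$. Then $\rho$ gives mass at least $1/2$ to the ball in
\eqref{eq_mass}, so $\pi$ gives it mass at least $\exp(-2\cK(\rho,\pi)-2\log2)\ge e^{-Cn\en}$.
Thus \eqref{eq_mass} holds, and Theorem \ref{thm_post} gives the lower bound.

The upper bound is proved as in \cite[Theorem 4.1]{Mai}, except that bounded covariates allow us
to drop the term involving $\E\|X\|_2$ from the rate. The law of $\theta-\theta_0$ under $\rho$ is
invariant under sign changes of the coordinates, and $G_{jj}\le1$. Therefore
\[
\int\cK(P_{\theta_0},P_\theta)\,\rho({\rm d}\theta)\le
\frac18\int(\theta-\theta_0)^\top G(\theta-\theta_0)\,\rho({\rm d}\theta)\le\frac1{2n^2}.
\]
Theorem 2.6 of \cite{AR} states the following. If this integral is at most $\epsilon$ and
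$\cK(\rho,\pi)\le n\epsilon$, then the expected posterior average of the R\'enyi divergence
$D_\alpha(P_\theta,P_{\theta_0})$ is at most $\epsilon(1+\alpha)/(1-\alpha)$. We use it with
$\epsilon=C\en$. Let $H_\theta=\E(\sigma(X^\top\theta)-\sigma(X^\top\theta_0))^2$. This is at most
a constant times the squared Hellinger distance, and hence at most
$CD_\alpha(P_\theta,P_{\theta_0})$. Splitting according to whether $|X^\top\theta_0|\le t$ gives
$\cE(\eta_\theta)\le Ct^{\gamma+1}+CH_\theta/t$ for all $t\in(0,1]$. Take $t=\en^{1/(\gamma+2)}$
and integrate.
\end{proof}

\end{document}
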